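# How many degrees of separation are there at equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samoylenko *et al.* studied a game in which $N$ agents buy links at a cost $c$ in order to raise their weighted betweenness centrality. They proved that its Nash equilibria have diameter at most six when $N$ is large and $c$ is below a bound of order $N^{1/3}$. We lower the diameter and extend the range of costs to its optimal order, which is linear in $N$. Assume that $N\ge 10^6$, that the weight of a path is a non-negative, non-increasing function of its length, and that a path of length two has weight one. Then every equilibrium has diameter at most four if $c\le N/40$, and at most three if $c\le N/400$. In the latter range the diameter is exactly two, except possibly for $1-200/N<c<100$. For $100\le c\le N/400$ we find all the equilibria: they are complete bipartite graphs in which about $N/(2c+1)$ brokers pay for every link.

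---

The idea that any two people are joined by a short chain of acquaintances appeared in fiction [1] decades before it was put to the test. Milgram's letter experiments gave chains of about six steps [2], and measurements on Facebook later gave an average below five [3]. Can such numbers be derived from the incentives of the people who form the links?

Samoylenko *et al.* [4] proposed a derivation. Their agents pay for links and are rewarded for lying on shortest paths between others. Their main theorem says that, if the cost of a link is below a bound of order $N^{1/3}$, every Nash equilibrium of a large population has diameter at most six. We know of no later improvement. The theorem leaves open whether six is attained, whether the exponent $1/3$ matters, and what the equilibria look like.

Rewards for intermediation have been studied in several neighboring games. Goyal and Vega-Redondo [5] obtained the star in a model of bilateral linking. Kleinberg, Suri, Tardos and Wexler [6] rewarded direct links and two-step brokerage, constructed complete multipartite equilibria, and studied the density of equilibria. Bei *et al.* [7] considered betweenness under a budget. Avarikioti *et al.* [8] combined betweenness with closeness and determined when complete bipartite graphs are equilibria. Istrate and Bonchiş [9] found diameter two for the non-trivial component of pairwise stable betweenness networks in the limit of vanishing cost. For centralities that count walks, Arieli *et al.* [10] recently showed that all equilibria have a core-periphery structure.

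In this Article we return to the game of Ref. [4]. For $N\ge10^6$, we show that six can be replaced by three throughout the range of that theorem, and in fact up to a cost linear in $N$. Outside a bounded window of costs the exact value in this range is two, and above the window we give the complete list of equilibria.

## Results

### The game and its equilibria

Each agent $v$ in a set $V$ of $N$ nodes chooses a set $S_v\subseteq V\setminus\{v\}$ and *buys* a link to each of its members. Links are undirected and cannot be refused. The payoff of $v$ is $W(v)-c|S_v|$, where $c>0$ may depend on $N$ and

$$W(v)=\sum_{\{s,t\}\subseteq V\setminus\{v\}}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(l(s,t)).$$

Here $l(s,t)$ is the distance between $s$ and $t$, $\sigma_{st}$ is the number of shortest paths joining them, and $\sigma_{st}(v)$ counts those passing through $v$. Disconnected pairs contribute nothing. An *equilibrium* is a pure Nash equilibrium: no agent gains by replacing $S_v$ with another set.

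Throughout, $f$ is non-negative and non-increasing, with $f(2)>0$. Dividing $f$ and $c$ by $f(2)$, we take $f(2)=1$. In these units the theorem of Ref. [4] assumes that $f$ is strictly decreasing and that

$$c<\Big(\tfrac1{16}\,(1-f(6))\,(1-f(5))^2\,N\Big)^{1/3}-1+f(6).$$

The right-hand side is below $(N/16)^{1/3}$, and hence below $N/400$ when $N\ge10^6$.

### Short paths at a linear cost

**Theorem 1.** *Let $N\ge10^6$, and let $D$ be the diameter of an equilibrium network.*

*i) If $c\le N/40$, the network is connected and $D\le4$.*

*ii) If $c\le N/400$, then $D\le3$.*

*iii) If $c\le1-200/N$, or if $100\le c\le N/400$, then $D=2$.*

The constants do not depend on $f$, so ordinary betweenness ($f\equiv1$) is included. The value two cannot be lowered, because in a complete graph nobody earns anything and somebody pays.

The proof in Ref. [4] lets a node link itself to a set of mutually distant nodes, which forces a degree of order $N^{1/3}$. We apply the same kind of deviation to the whole population and keep track of how many common neighbors each pair has. This shows that a typical unlinked pair needs at least of order $N/(c+1)$ of them. On the other hand, every link must be paid for out of its buyer's revenue, so there are at most of order $N^2/(c+1)$ links. The two requirements are compatible only if there are hubs of degree proportional to $N$.

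### The equilibrium network

When $1\ll c\ll N$, the two requirements match even in their leading constants, and this determines the network. Put

$$k=\frac{N-1}{2c+1}.$$

**Theorem 2.** *Let $N\ge10^6$ and $100\le c\le N/400$. A strategy profile is an equilibrium if and only if there is a set $A$ with $k-1\le|A|\le k$ such that $S_v=V\setminus A$ for $v\in A$, and $S_v=\emptyset$ for $v\notin A$.*

Unless $k$ is an integer, the equilibrium in this range is therefore unique up to the names of the agents.

### Existence, and the limit of the range

Theorem 1 is never vacuous. The construction behind the next statement adapts that of Ref. [6].

**Theorem 3.** *An equilibrium exists for every $N\ge3$ and every $c>0$.*

The linear order of the cost in Theorems 1 and 2 is the best possible. As observed in Ref. [4], the empty network is an equilibrium when $c>(N-2)/2$. For the classical weight, inversely proportional to length, the bound three already fails below this threshold.

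**Theorem 4.** *Let $f(l)=2/l$, $N\ge10^6$ and $0.35N\le c\le0.49N$. Some equilibrium network is a tree of diameter four.*

All proofs are in the Supplementary Information.

## Discussion and outlook

For $N\ge10^6$ and the costs treated in Ref. [4], no Nash equilibrium has diameter six, or even four. In the range of Theorem 2, equilibria have no triangles and only two distinct degrees. Thus fully rational brokers in this range produce a network quite unlike an empirical social one. This does not conflict with the simulations of Ref. [4], in which links can only be added. Our proofs also use an agent's freedom to drop links.

Two questions remain open. In the window $1-200/N<c<100$ we prove that the diameter is two or three, but we do not decide whether three occurs. For $N/40<c<(N-2)/2$ we give no upper bound on the diameter. The numerical constants have not been optimized.

---

# Supplementary Information

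## Definitions and preliminaries

**Definition 1.** We write $\Gamma(v)$ for the set of neighbors of $v$, with $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $d_v=|\Gamma(v)|$. A *gap* is an unordered pair of distinct, unlinked nodes. There are $m$ links and $\bar m=\binom N2-m$ gaps.

**Definition 2.** Let $q_{st}=|\Gamma(s)\cap\Gamma(t)|$. A gap is *far* if $q_{st}=0$, that is, if its ends are at distance at least three or are disconnected. The number of far gaps is $F$, and

$$\Phi=\sum_{\text{gaps}}\frac1{1+q_{st}}\ \ge\ F.$$

**Definition 3.** The amount $w_v(s,t)\in[0,1]$ that a pair *pays* to $v$ is its term in $W(v)$, taken as zero if $v\in\{s,t\}$. For a gap we put $g_v(s,t)=\frac1{1+q_{st}}-w_v(s,t)$.

We use four observations.

(a) Linked pairs pay nothing. A gap that is not far pays $1/q_{st}$ to each common neighbor and nothing to anyone else. A far gap at finite distance $l$ pays at most $l-1$ in total.

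(b) A set of nodes with mutual distances at most $r$ has at most $r+1$ members on any shortest path. It therefore receives at most $r+1$ from any pair.

(c) If $\{u,t\}$ is a gap, each shortest path from $u$ to $t$ contains exactly one neighbor of $t$. Hence $\sum_{x\in\Gamma(t)}w_x(u,t)\le1$. Consequently,

$$\tau_x(u):=\sum_{t\in\Gamma(x)\setminus\Gamma[u]}w_x(u,t)\qquad\text{satisfies}\qquad\sum_x\tau_x(u)\le N .$$

(d) At equilibrium $W(v)\ge c|S_v|$, since $v$ could buy nothing.

The first step in the next proof is Lemma 0 of Ref. [4].

**Lemma 1.** *At equilibrium, let $X\subseteq V\setminus\Gamma[v]$, and let $\mathcal P$ be the set of gaps that lie inside $\Gamma(v)\cup X$ and meet $X$. Then*

$$\sum_{\{s,t\}\in\mathcal P}g_v(s,t)\le c|X|.\tag{1}$$

*Every term is non-negative, and it equals $1/(1+q_{st})$ if the gap is not far.*

**Proof.** Let $v$ buy additional links to all of $X$. Every new path between two other nodes passes through $v$. If their distance drops, $v$ receives the full weight of the new distance. Otherwise, $\sigma_{st}(v)$ and $\sigma_{st}$ grow by the same amount. In both cases the pair pays $v$ at least as much as before.

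A gap in $\mathcal P$ acquires $v$ as a new common neighbor, so it now pays $v$ exactly $1/(1+q_{st})$. If it was not far, it paid $v$ nothing before, by (a). The total gain cannot exceed the cost $c|X|$. ∎

Two cases will be needed. The purchase of a single link gives

$$\sum_{t\in\Gamma(x)\setminus\Gamma[u]}g_x(u,t)\le c\qquad\text{whenever }x\notin\Gamma[u].\tag{2}$$

For $X=V\setminus\Gamma[v]$, we denote the set $\mathcal P$ by $\mathcal P_v$. It consists of the gaps that do not contain $v$ and do not lie inside $\Gamma(v)$.

## Main results

### Nodes of large degree

In this subsection and the next, the network is an equilibrium with $N\ge10^6$ and $c\le N/40$. We put $\hat c=c+14$, so that $\hat c\le0.0251N$.

Let $K$ be the set of nodes that belong to fewer than $N/2$ far gaps. Then $|V\setminus K|\le4F/N$. Each node of $K$ has more than half of all nodes within distance two, so any two nodes of $K$ are at distance at most four.

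**Lemma 2.** $F\le\Phi\le\hat cN$.

**Proof.** Fix a node $v$. The gaps containing $v$ contribute at most $N$ to $\Phi$. A gap inside $\Gamma(v)$ contributes at most $w_v(s,t)$. Applying (1) to the remaining gaps, we get

$$\Phi\le W(v)+(c+1)N.\tag{3}$$

Among three nodes, at most one lies on a shortest path between the other two. So $\sum_vW(v)\le\binom N3$, and some node has $W(v)\le N^2/6$. By (3), $F<N^2/5$, and thus $|K|\ge N/5$.

By (b), the total revenue of $K$ is at most $5\binom N2$. Some node of $K$ therefore has $W(v)\le12.5N$. Applying (3) to this node proves the lemma. ∎

**Lemma 3.** *For every $L\ge0$, with $z_+=\max(z,0)$,*

$$\sum_x(d_x-L)_+\ \ge\ \frac{N^2}{5\hat c}-\frac{3NL}{2(c+1)} .$$

**Proof.** Let $e_x=|\Gamma(x)\cap K|$, and let $m'$ be the number of links with at least one end in $K$. The buyers of these links lie within distance one of $K$, so their mutual distances are at most six. By (a), (b) and (d),

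$$cm'\le(\bar m-F)+7F .$$

Adding $m'\le m$ and using Lemma 2 gives $(c+1)m'\le\binom N2+6F\le\frac34N^2$. Therefore

$$\sum_xe_x\le2m'\le\frac{3N^2}{2(c+1)}.\tag{4}$$

We next show that

$$\sum_xe_x^2\ge\frac{N^3}{5\hat c}.\tag{5}$$

If $K$ contains at least $0.06N^2$ links, then $\sum_x e_x\ge0.12N^2$. Hence $\sum_x e_x^2\ge0.0144N^3>N^3/70$, which implies (5).

Otherwise, since $|K|\ge N-4\hat c\ge0.899N$, the set $K$ contains at least $0.34N^2$ gaps. By the Cauchy–Schwarz inequality,

$$\sum_{\text{gaps in }K}(1+q_{st})\ge\frac{(0.34N^2)^2}{\Phi}\ge\frac{0.1156N^3}{\hat c}.$$

The number of these gaps is at most $N^2/2\le0.0126N^3/\hat c$. So $\sum_x\binom{e_x}2\ge\sum_{\text{gaps in }K}q_{st}\ge0.1N^3/\hat c$, which again gives (5).

Finally, $e_x^2\le Le_x+N(d_x-L)_+$. Sum over $x$ and use (4) and (5). ∎

### Bounds on the diameter

**Proof of Theorem 1 i).** For any nodes $u$ and $x$, at most $c+\tau_x(u)$ neighbors $t$ of $x$ form a far gap with $u$. Indeed, there are none if $x\in\Gamma[u]$. Otherwise each of them contributes $1-w_x(u,t)$ to (2).

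Suppose that $u$ and $u'$ are disconnected or at distance at least five. Then every node forms a far gap with one of them, so $d_x\le2c+\tau_x(u)+\tau_x(u')$ for all $x$. By (c), $\sum_x(d_x-2c)_+\le2N$. But Lemma 3 with $L=2c$ bounds this sum from below by $7.9N-3N$, a contradiction. ∎

**Lemma 4.** *Every node satisfies $d_u\ge\dfrac{2N}{25\hat c}-\dfrac75$.*

**Proof.** Let $x\notin\Gamma[u]$. The sum in (2) has at least $d_x-d_u$ terms. Each term is at least $(1-w_x(u,t))/(1+d_u)$: if the gap is far, the term is $1-w_x(u,t)$, and otherwise it is $1/(1+q_{ut})$ with $q_{ut}\le d_u$. Hence

$$d_x\le L+\tau_x(u),\qquad\text{where }L=(c+1)(d_u+1).$$

Each of the $d_u+1$ nodes of $\Gamma[u]$ has degree below $N$. By (c), we obtain $\sum_x(d_x-L)_+\le(d_u+2)N$. Lemma 3 now gives $N/(5\hat c)\le\frac52d_u+\frac72$. ∎

**Proof of Theorem 1 ii) and iii) for $c<100$.** By Lemma 4, all degrees exceed $100$. Suppose that $l(u,x)=4$. Every neighbor $t$ of $x$ forms a far gap with $u$. Moreover $w_x(u,t)=0$, because a shortest path from $u$ to $t$ through $x$ would have length five, contrary to part i). So (2) reads $d_x\le c<100$, a contradiction. Hence $D\le3$.

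Now let $c\le1-200/N$. By Lemma 4, all degrees exceed $N/200$. Suppose that $\{u,t\}$ is a far gap. For each $x\in\Gamma(t)$, inequality (2) gives $1-w_x(u,t)\le c$. Summing over these $x$ and using (c), we get $d_t-1\le cd_t$. Thus $d_t\le1/(1-c)\le N/200$, a contradiction. Hence $D\le2$. The complete graph violates (d), so $D=2$. ∎

The remaining range, $100\le c\le N/400$, follows from Theorem 2.

### The emergence of the complete bipartite network

In this subsection the network is an equilibrium with $N\ge10^6$ and $100\le c\le N/400$. Put $n=N-1$, so that $k=n/(2c+1)$. Note that $k\ge199$ and $2ck\le n$.

For each gap, let $y_{st}=(1+q_{st})/k$ and $\psi_{st}=y_{st}+y_{st}^{-1}-2\ge0$. Define

$$\Psi=\sum_{\text{gaps}}\psi_{st},\qquad Z=\sum_{\text{links }\{x,z\}}\big(N-|\Gamma(x)\,\triangle\,\Gamma(z)|\big),$$

where $\triangle$ denotes the symmetric difference. Both sums have non-negative terms. The first is small when most gaps have about $k$ common neighbors. The second is small when the two ends of most links have nearly complementary neighborhoods.

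**Lemma 5.** *One has*

$$0.489N^2\le cm\le0.506N^2,\qquad\Psi\le0.0052N^2,\qquad cZ\le0.0051N^3 .$$

**Proof.** By Theorem 1 i) and (a), a far gap pays at most $3$ in total. Summing (d) over all nodes gives

$$cm\le\bar m+2F.\tag{6}$$

Since $F\le\hat cN\le0.00252N^2$, this proves $cm\le0.506N^2$. In particular, $m\le0.00506N^2$ and $\bar m\ge0.494N^2$.

Next, sum (1) with $\mathcal P=\mathcal P_v$ over all $v$. The right-hand sides add up to $2c\bar m$. A gap belongs to $\mathcal P_v$ for exactly $N-2-q_{st}$ nodes $v$, and

$$\frac{N-2-q_{st}}{1+q_{st}}=\frac n{1+q_{st}}-1 .$$

Therefore $n\Phi-\bar m-3F\le2c\bar m$. Dividing by $2c+1$, we get

$$k\Phi\le\bar m+F.\tag{7}$$

Let $P=\sum_{\text{gaps}}q_{st}$, the number of induced paths with two links. A link $\{x,z\}$ lies in exactly $|\Gamma(x)\triangle\Gamma(z)|-2$ such paths, so $2P=(N-2)m-Z\le nm-Z$. Substitute this and (7) into the identity

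$$\Psi=\frac{\bar m+P}{k}+k\Phi-2\bar m .$$

Since $n/(2k)=c+\frac12$, the result is

$$\Psi+\frac Z{2k}\le\Big(c+\frac12\Big)m-\Big(1-\frac1k\Big)\bar m+F.\tag{8}$$

A far gap has $\psi_{st}\ge k-2\ge197$, so $F\le\Psi/197$. Hence (8) implies $(c+\frac12)m\ge(1-\frac1k)\bar m$, and

$$cm\ge\tfrac{200}{201}\cdot\tfrac{198}{199}\cdot0.494N^2\ge0.489N^2 .$$

Inserting (6) into (8), and using $F\le\Psi/197$ again, gives

$$\frac{194}{197}\Psi+\frac Z{2k}\le\frac m2+\frac{\bar m}k\le0.00253N^2+\Big(c+\frac12\Big)N\le0.0051N^2 .$$

The bounds on $\Psi$ and $cZ$ follow, the latter because $2ck\le N$. ∎

**Lemma 6.** *Every node has degree less than $0.135n$ or greater than $0.95n$.*

**Proof.** Fix $v$ and write $d_v=\xi n$. Every gap in $\mathcal P_v$ satisfies

$$k\,g_v(s,t)\ge1-\sqrt{\psi_{st}}.$$

For a far gap, this holds because $g_v\ge0$ and $\psi_{st}\ge1$. For any other gap, $kg_v=1/y$ with $y=y_{st}$. The claim is then clear if $y\le1$, while for $y>1$ we have $1-1/y\le(y-1)/\sqrt y=\sqrt{\psi_{st}}$.

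By (1) and the Cauchy–Schwarz inequality,

$$|\mathcal P_v|-\sqrt{|\mathcal P_v|\,\Psi}\le kc\,(n-d_v)\le\frac{n^2}2(1-\xi).$$

There are $\binom n2-\binom{d_v}2$ pairs that avoid $v$ and do not lie inside $\Gamma(v)$, and at most $m$ of them are links. Thus

$$\frac{n^2}2(1-\xi^2)-\frac n2-m\le|\mathcal P_v|\le\frac{n^2}2(1-\xi^2).$$

Combining the last two displays with Lemma 5, we get

$$\xi(1-\xi)\le\frac{n+2m}{n^2}+\sqrt{\frac{2\Psi}{n^2}(1-\xi^2)}\le0.011+0.103\sqrt{1-\xi^2}.\tag{9}$$

In particular $\xi(1-\xi)\le0.114$, which excludes $0.135\le\xi\le0.865$. If $\xi\le0.95$, dividing (9) by $1-\xi$ gives $\xi\le0.22+0.103\sqrt{39}<0.865$. So in that case $\xi<0.135$. ∎

Let $A$ be the set of nodes of degree greater than $0.95n$, and let $B=V\setminus A$. Put $a=|A|$, and let $m_B$ be the number of links inside $B$. Each such link contributes at least $0.73N$ to $Z$. Lemma 5, together with $0.95na\le2m$ and $m\le aN+m_B$, gives

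$$cm_B\le0.007N^2,\qquad a\le0.011N,\qquad ca\ge0.482N.\tag{10}$$

In particular, $a\ge2$.

**Lemma 7.** *Every node of $A$ is linked to every node of $B$.*

**Proof.** Suppose that $h\in A$ and $u\in B$ are not linked. Choose another node $h'\in A$, and put

$$T=\big(\Gamma(h)\cap\Gamma(h')\cap B\big)\setminus\Gamma(u).$$

Then $u\notin T$ and $|T|\ge1.9n-N-0.011N-0.135N\ge0.75N$. Every $t\in T$ has $d_t\ge2$. It also has $1+q_{ut}\le d_t$, since its neighbor $h$ is not linked to $u$. We claim that

$$\sum_{t\in T}\frac1{d_t}\le c .$$

If $u$ is linked to $h'$, no gap $\{u,t\}$ with $t\in T$ is far. Then $g_h(u,t)\ge1/d_t$, and the claim follows from (2) with $x=h$.

If $u$ is not linked to $h'$, then $g_h(u,t)+g_{h'}(u,t)\ge2/d_t$ for all $t\in T$. This is clear when the gap is not far. When it is far, the left-hand side is at least $1$, by (c). The claim follows by adding (2) for $x=h$ and for $x=h'$.

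Since $T\subseteq B$, we have $\sum_{t\in T}d_t\le m+m_B$. The Cauchy–Schwarz inequality, Lemma 5 and (10) give

$$0.5625N^2\le|T|^2\le c(m+m_B)\le0.513N^2,$$

a contradiction. ∎

**Proof of Theorem 2 (necessity).** By Lemma 7 there are no far gaps, so a node $v$ is paid only by gaps inside $\Gamma(v)$. Suppose that $v$ buys a link to $t$. If it drops this link, the gaps inside $\Gamma(v)\setminus\{t\}$ pay it as before. Equilibrium therefore requires

$$c\le\sum_{s\in\Gamma(v)\setminus\Gamma[t]}\frac1{q_{st}}.\tag{11}$$

If $t\in A$, every $s$ in this sum lies in $A$ and has $q_{st}\ge|B|$. The sum is then at most $a/|B|<1$, contradicting (11).

If both $v$ and $t$ lie in $B$, every $s$ in the sum lies in $B$ and has $q_{st}\ge a$. By (10), the sum is at most $0.135N/a<c$, again a contradiction.

So every link is bought by a node of $A$ and goes to a node of $B$. By Lemma 7, all such links are present.

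Put $b=N-a$. Condition (d) for a node of $A$ reads $\binom b2/a\ge cb$. A node of $B$ must not gain by buying links to the rest of $B$, so $\binom{b-1}2/(a+1)\le c(b-1)$. Together these conditions say that

$$\frac{b-2}{2(a+1)}\le c\le\frac{b-1}{2a},\tag{12}$$

which is equivalent to $k-1\le a\le k$. ∎

## Explicit equilibria

**Proof of Theorem 3, and of sufficiency in Theorem 2.** Suppose first that $k<1$. In the empty network, buying $j\le N-1$ links yields $\binom j2-cj\le0$, so this network is an equilibrium.

Otherwise, choose any integer $a\ge1$ with $k-1\le a\le k$, and put $b=N-a$. Then (12) holds, and $2\le b<N$. As in Ref. [6], we arrange the nodes in layers. Split $V$ into classes $V_1,\dots,V_r$, all of size $b$ except that the last may be smaller. Each node buys links to all nodes in earlier classes.

Let one node $v$ choose an arbitrary strategy, after which it has $j_i$ neighbors in $V_i$. Two other nodes in different classes are linked. Two other nodes in the same class either have a common neighbor other than $v$, or have no possible neighbor except $v$. In both cases they pay $v$ only if both are linked to it. Hence

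$$W(v)=\sum_i\frac1{Q_i}\binom{j_i}2,\qquad Q_i=\begin{cases}N-|V_i|&\text{if }v\notin V_i,\\ N-|V_i|+1&\text{if }v\in V_i.\end{cases}$$

The payoff can thus be optimized one class at a time.

- Later classes are already fully linked to $v$, so it buys nothing there.
- An earlier class contributes $\binom j2/a-cj$. This is convex in $j$, zero at $j=0$, and non-negative at $j=b$ by (12). So $j=b$ is optimal.
- In its own class, $j\le b-1$ and $Q_i\ge a+1$. By (12), $j=0$ is optimal.

The profile is therefore an equilibrium. In the range of Theorem 2 we have $a<b$, so there are two classes and the profile is the one stated there. ∎

**Proof of Theorem 4.** Take a node $h$, a set $Y$ of $p=N-5$ nodes, and two *arms* $\{x_i,u_i\}$ for $i=1,2$. The node $h$ buys links to $Y\cup\{x_1,x_2\}$, each $x_i$ buys a link to $u_i$, and nothing else is bought. The network is a tree of diameter four. Note that $f(3)=2/3$.

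*Deviations of $h$.* If $h$ buys $j$ links into $Y$, its revenue is $\binom j2+j(\theta_1+\theta_2)$, plus at most $4$ from pairs that join the two arms. Here $\theta_i$ equals $0$, $5/3$ or $2$ when $h$ buys zero, one or two links into arm $i$.

The payoff is convex in $j$. For $j=0$ it is at most $4$, which is less than the current payoff because $c\le0.49N$. So an optimal strategy has $j=p$. Each arm then contributes $0$, $5p/3-c$ or $2p-2c$, and the middle value exceeds the other two by more than $4$. All choices of one link per arm give isomorphic networks and equal payoffs. Thus $h$ is playing optimally.

*Deviations of $v\ne h$.* Suppose that $v$ buys $j$ links into $Y$, and possibly others. Its revenue has four sources.

- Pairs inside $\{h,x_1,x_2,u_1,u_2\}$ pay it at most $10$ in total.
- A pair inside $Y$ pays it at most $1/2$, and only if both ends are among its $j$ neighbors in $Y$. Pairs that join an arm to one of these neighbors pay at most $4j$ in total. Together this is at most $j(N/4+4)\le jN/3$.
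- Let $t\in Y$ be neither $v$ nor a neighbor of $v$. Then $\{x_i,t\}$ pays $v$ nothing.
- For the same $t$, the pair $\{u_i,t\}$ pays $v$ only if $v$ buys the link to $u_i$. It then pays $2/3$ if $v=x_i$. It pays at most $1/3$ if $v\ne x_i$, since the shortest path through $x_i$ remains.

So the revenue of $v$ is at most $10$, plus $2p/3$ if $v=x_i$ buys the link to $u_i$, plus $N/3$ for each other link it buys. Each link of the last kind costs $c\ge0.35N>N/3+10$.

A node of $Y\cup\{u_1,u_2\}$, whose current payoff is zero, therefore loses by buying anything. The current payoff of $x_i$ is at least $2p/3-c>10$, so it loses by dropping its link or by adding others. The profile is an equilibrium. ∎
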